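\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\bf Differential Stability of Convex Discrete Optimal Control Problems by a Single Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the theorem of An and Toan [Acta Math. Vietnam. 43, 201--217 (2018)] that estimates the subdifferential of the optimal value function of a convex discrete optimal control problem. The proof separates one open convex set from the origin, and the coordinates of the separating functional are the required multipliers. No subdifferential calculus is used. The kernel, closed range and interiority assumptions of the original theorem are not needed, and the argument yields an exact formula for nondifferentiable costs as well. The two companion theorems, on differentiable costs and on the singular subdifferential, follow in a few lines.
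\end{abstract}

\section{Introduction}

In a discrete optimal control problem, a state is steered through finitely many stages at the least total cost. When the costs and the dynamics depend on a parameter, so does the optimal value, and the subgradients of the optimal value function describe its first-order behavior.

For general parametric programs, such subgradients were studied by Mordukhovich, Nam and Yen \cite{MNY}. Exact formulas in the convex case were obtained by An and Yen \cite{AnYen}, An and Yao \cite{AnYao}, and Mordukhovich, Nam, Rector and Tran \cite{MNRT}. Finite-dimensional discrete control problems were treated by Chieu and Yao \cite{ChieuYao} and by Toan and Yao \cite{ToanYao}.

An and Toan \cite{AnToan} considered linear dynamics and convex costs in Banach spaces. Their main theorem \cite[Theorem~3]{AnToan} asserts that every subgradient of the optimal value function comes from a solution of an adjoint system. Its proof goes through an abstract result \cite[Theorem~2]{AnToan}, later applied in continuous time by An, Yao and Yen \cite{AYY}. That result rests on the coderivative formula of \cite{AnYen}, the closed range theorem, and two propositions on normal cones to intersections. The Moreau--Rockafellar theorem and a computation with operator matrices then produce the adjoint system.

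The present paper replaces this chain by one application of the Hahn--Banach theorem. We collect the initial state, the residuals of the state equations and the controls in a single linear operator. Running the dynamics forward gives a continuous right inverse of this operator. As a result, the set to be separated from the origin is open, whatever the constraint sets are, and there is no qualification condition to check. The separating functional defines a Lagrangian, which is a sum of functions of disjoint groups of variables. Minimizing it stage by stage gives the adjoint system. We obtain Theorems~3, 4 and~5 of \cite{AnToan} in normed spaces, for arbitrary convex constraint sets and continuous convex costs.

The ingredients are classical. Separation in the space of constraint values is the usual source of Lagrange multipliers; see Luenberger \cite[Chapter~8]{Luenberger} and Rockafellar \cite{Rockafellar}. Rockafellar and Wets \cite{RW} obtained adjoint variables in discrete time by perturbing the dynamics. Closest in method is the work of Deride, Hermosilla and Solla \cite{DHS}. They characterize the subgradients of a convex Bolza value function with respect to the initial state and, as we do, subtract the given subgradient from the cost. Their argument is finite-dimensional and uses a dual problem, relative interior conditions and the theorems of \cite{RW}. Shvartsman \cite{Shvartsman} gave a short derivation of a nonsmooth discrete maximum principle from a multiplier rule and a chain rule. Parametric problems with nondifferentiable costs were studied further by An, Huong and Xu \cite{AHX}. We have not compared our statements with the text of \cite{AHX} and claim no priority for the exact formula. Our contribution is the direct proof.

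Section~2 sets up the problem and states the separation theorem. The separation is carried out in Section~3. Section~4 deduces the three theorems on the control problem, and Section~5 works out two examples.

\section{Problem Formulation and an Auxiliary Result}

We first describe the control problem and rewrite it with a single constraint. We then fix the dual notions and state the one theorem that is quoted without proof.

\subsection{The control problem}

Let $N\ge1$, and let $X_0,\dots,X_N$, $U_0,\dots,U_{N-1}$, $W_0,\dots,W_{N-1}$ be real normed spaces. Throughout the paper the data are, for $k=0,\dots,N-1$,
\begin{itemize}
\item[--] convex sets $C\subset X_0$ and $\Omega_k\subset U_k$;
\item[--] continuous linear operators $A_k$, $B_k$, $T_k$ from $X_k$, $U_k$, $W_k$, respectively, to $X_{k+1}$;
\item[--] continuous convex functions $h_k:X_k\times U_k\times W_k\to\R$ and $h_N:X_N\to\R$.
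\end{itemize}
Let $X$, $U$, $W$, $\Omega$ be the products of the $X_k$, $U_k$, $W_k$, $\Omega_k$. Put $\widetilde X=X_1\times\dots\times X_N$ and $Z=X\times U$. Given a parameter $w\in W$, the problem is to minimize
\begin{equation}\label{cost}
f(z,w)=\sum_{k=0}^{N-1}h_k(x_k,u_k,w_k)+h_N(x_N)
\end{equation}
over the pairs $z=(x,u)\in Z$ that satisfy
\begin{gather}
x_{k+1}=A_kx_k+B_ku_k+T_kw_k,\qquad k=0,\dots,N-1,\label{state}\\
x_0\in C,\qquad u\in\Omega.\label{constraints}
\end{gather}
The infimum is denoted by $V(w)$. As in \cite{AnToan}, we fix a parameter $\bar w$ and a solution $\bar z=(\bar x,\bar u)$ of the corresponding problem, so that $V(\bar w)=f(\bar z,\bar w)$.

\subsection{Reduction to a problem with one constraint}

Define a linear operator $\Lambda:Z\times W\to Z$ by
\[
\Lambda(z,w)=(x_0,r_1,\dots,r_N,u),\qquad r_{k+1}=A_kx_k+B_ku_k+T_kw_k-x_{k+1},
\]
and let $Q=C\times\{0_{\widetilde X}\}\times\Omega$. Conditions \eqref{state} and \eqref{constraints} say that $\Lambda(z,w)\in Q$. Hence
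\begin{equation}\label{value}
V(w)=\inf\{f(z,w)\mid z\in Z,\ \Lambda(z,w)\in Q\}.
\end{equation}

Any initial state, residuals and controls can be prescribed. Indeed, given $d=(x_0,r_1,\dots,r_N,u)$ in $Z$, compute $x_1,\dots,x_N$ successively from $x_{k+1}=A_kx_k+B_ku_k-r_{k+1}$, and put $Rd=(x,u)$. Then $R:Z\to Z$ is linear and continuous, and
\begin{equation}\label{inverse}
\Lambda(Rd,0)=d\qquad\text{for all }d\in Z.
\end{equation}

\subsection{Dual constructions}

Let $Y$ be a normed space with dual $Y^*$. The \emph{normal cone} to a convex set $D\subset Y$ at $\bar y\in D$ is
\[
N(\bar y;D)=\{y^*\in Y^*\mid \ip{y^*}{y-\bar y}\le0\ \text{ for all }y\in D\}.
\]
Let $\varphi:Y\to[-\infty,+\infty]$ be convex and finite at $\bar y$, with epigraph $\operatorname{epi}\varphi\subset Y\times\R$. Its \emph{subdifferential} and \emph{singular subdifferential} at $\bar y$ are
\begin{align*}
\partial\varphi(\bar y)&=\{y^*\in Y^*\mid \bar y\text{ minimizes }\varphi-\ip{y^*}{\cdot}\text{ on }Y\},\\
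\partial^\infty\varphi(\bar y)&=\{y^*\in Y^*\mid (y^*,0)\in N((\bar y,\varphi(\bar y));\operatorname{epi}\varphi)\}.
\end{align*}
These notions apply to $V$, which is convex by \eqref{value}. A \emph{partial subdifferential}, such as $\partial_{x_k}h_k$, is the subdifferential in the indicated variable with the other variables fixed. The dual of a finite product is identified with the product of the duals, and a star on an operator denotes its adjoint.

\subsection{A fact from functional analysis}

We use the Hahn--Banach theorem in its basic geometric form.

\begin{proposition}[{See \cite[Lemma~1.3]{Brezis}}]\label{HB}
If a nonempty open convex subset $E$ of a real normed space does not contain the origin, then some continuous linear functional is strictly positive on $E$.
\end{proposition}

\section{Differential Stability of the Reduced Problem}

This section describes $\partial V(\bar w)$ by a multiplier for the constraint in \eqref{value}. Put
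\[
\bar y=\Lambda(\bar z,\bar w)=(\bar x_0,0,\bar u)\in Q.
\]

\begin{theorem}\label{multiplier}
A functional $w^*\in W^*$ lies in $\partial V(\bar w)$ if and only if there is $y^*\in N(\bar y;Q)$ such that $(\bar z,\bar w)$ minimizes
\[
L(z,w)=f(z,w)-\ip{w^*}{w}+\ip{y^*}{\Lambda(z,w)}
\]
on the whole space $Z\times W$.
\end{theorem}

\begin{proof}
Let $g(z,w)=f(z,w)-f(\bar z,\bar w)-\ip{w^*}{w-\bar w}$. This function is convex and continuous, and it vanishes at $(\bar z,\bar w)$. By \eqref{value}, the inclusion $w^*\in\partial V(\bar w)$ means that
\begin{equation}\label{tilt}
g(z,w)\ge0\quad\text{whenever }\Lambda(z,w)\in Q.
\end{equation}

Suppose that \eqref{tilt} holds, and consider the convex set
\[
E=\{(\Lambda(z,w)-y,\,t)\mid (z,w)\in Z\times W,\ y\in Q,\ t>g(z,w)\}\subset Z\times\R.
\]
It contains $(0,1)$, and by \eqref{tilt} it does not contain $(0,0)$. It is also open. Indeed, by \eqref{inverse}, adding $(d,s)$ to a point of $E$ amounts to replacing $z$ by $z+Rd$ and $t$ by $t+s$, and $t+s>g(z+Rd,w)$ for all small $(d,s)$ by continuity.

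Proposition~\ref{HB} gives $(y^*,\alpha)\in Z^*\times\R$ strictly positive on $E$. Since $(0,1)\in E$, we have $\alpha>0$, and we rescale so that $\alpha=1$. Letting $t$ decrease to $g(z,w)$, we get
\[
g(z,w)+\ip{y^*}{\Lambda(z,w)-y}\ge0\qquad\text{for all }(z,w)\in Z\times W,\ y\in Q.
\]
The choice $(z,w)=(\bar z,\bar w)$ gives $y^*\in N(\bar y;Q)$. The choice $y=\bar y$ gives $L(z,w)\ge L(\bar z,\bar w)$.

Conversely, if $y^*$ has these two properties and $\Lambda(z,w)\in Q$, then
\[
g(z,w)=L(z,w)-L(\bar z,\bar w)-\ip{y^*}{\Lambda(z,w)-\bar y}\ge0,
\]
which is \eqref{tilt}.
\end{proof}

\section{Differential Stability of the Control Problem}

It remains to write Theorem~\ref{multiplier} in coordinates. The last assertion of the next theorem is the conclusion of \cite[Theorem~3]{AnToan}.

\begin{theorem}\label{main}
A functional $w^*=(w_0^*,\dots,w_{N-1}^*)$ lies in $\partial V(\bar w)$ if and only if there are
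\begin{equation}\label{mult}
x_0^*\in N(\bar x_0;C),\quad \tilde x^*=(\tilde x_1^*,\dots,\tilde x_N^*)\in\widetilde X^*,\quad u^*=(u_0^*,\dots,u_{N-1}^*)\in N(\bar u;\Omega)
\end{equation}
such that, with $\tilde x_0^*:=-x_0^*$ and for $k=0,\dots,N-1$,
\begin{equation}\label{exact}
\begin{cases}
\tilde x_N^*\in\partial h_N(\bar x_N),\\
\big(\tilde x_k^*-A_k^*\tilde x_{k+1}^*,\ -u_k^*-B_k^*\tilde x_{k+1}^*,\ w_k^*-T_k^*\tilde x_{k+1}^*\big)\in\partial h_k(\bar x_k,\bar u_k,\bar w_k).
\end{cases}
\end{equation}
In particular, every $w^*\in\partial V(\bar w)$ admits multipliers \eqref{mult} with
\begin{equation}\label{estimate}
\begin{cases}
\tilde x_N^*\in\partial h_N(\bar x_N),\\
\tilde x_k^*\in\partial_{x_k}h_k(\bar x_k,\bar u_k,\bar w_k)+A_k^*\tilde x_{k+1}^*,&k=1,\dots,N-1,\\
x_0^*\in-\partial_{x_0}h_0(\bar x_0,\bar u_0,\bar w_0)-A_0^*\tilde x_1^*,\\
u_k^*\in-\partial_{u_k}h_k(\bar x_k,\bar u_k,\bar w_k)-B_k^*\tilde x_{k+1}^*,&k=0,\dots,N-1,\\
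w_k^*\in\partial_{w_k}h_k(\bar x_k,\bar u_k,\bar w_k)+T_k^*\tilde x_{k+1}^*,&k=0,\dots,N-1.
\end{cases}
\end{equation}
\end{theorem}

\begin{proof}
Write $y^*=(x_0^*,\tilde x^*,u^*)$ in Theorem~\ref{multiplier}. Since $Q=C\times\{0\}\times\Omega$, the condition $y^*\in N(\bar y;Q)$ is \eqref{mult}. Let $v_k^*$ denote the triple in \eqref{exact}. Collecting the terms of $L$ by stage gives
\[
L(z,w)=\sum_{k=0}^{N-1}\Big[h_k(x_k,u_k,w_k)-\ip{v_k^*}{(x_k,u_k,w_k)}\Big]+\Big[h_N(x_N)-\ip{\tilde x_N^*}{x_N}\Big].
\]
No two brackets share a variable. Hence $(\bar z,\bar w)$ minimizes $L$ if and only if it minimizes each bracket, and this is \eqref{exact}.

Varying only one of $x_k$, $u_k$, $w_k$ in the $k$th bracket shows that each component of $v_k^*$ lies in the corresponding partial subdifferential of $h_k$. This gives \eqref{estimate}.
\end{proof}

The next two statements contain Theorems~4 and~5 of \cite{AnToan}.

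\begin{theorem}\label{smooth}
Let $h_0,\dots,h_N$ be Fr\'echet differentiable. Then $w^*\in\partial V(\bar w)$ if and only if there are multipliers \eqref{mult} for which \eqref{estimate} holds with each subdifferential replaced by the corresponding derivative and each inclusion by an equality.
\end{theorem}

\begin{proof}
A differentiable convex function is minimal exactly where its derivative vanishes. Thus $\partial h_N=\{\nabla h_N\}$ and $\partial h_k=\{(\nabla_{x_k}h_k,\nabla_{u_k}h_k,\nabla_{w_k}h_k)\}$ at every point. The stated equalities are therefore \eqref{exact}, read component by component.
\end{proof}

\begin{theorem}\label{singular}
One has $\partial^\infty V(\bar w)=\{0\}$.
\end{theorem}

\begin{proof}
For any $w\in W$, solving \eqref{state} with initial state $\bar x_0$ and controls $\bar u$ gives a feasible pair. So $(w,t)\in\operatorname{epi}V$ for some $t\in\R$. Consequently, $w^*\in\partial^\infty V(\bar w)$ if and only if $\ip{w^*}{w-\bar w}\le0$ for all $w\in W$, that is, if and only if $w^*=0$.
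\end{proof}

\begin{remark}
Put $Mz=(x_{k+1}-A_kx_k-B_ku_k)_{k=0}^{N-1}$ and $Tw=(T_kw_k)_{k=0}^{N-1}$. In addition to our hypotheses, \cite{AnToan} assumes that the spaces are complete, that each $\Omega_k$ has an interior point, that $(w,z)\mapsto Mz-Tw$ has closed range, and that $\ker T^*\subset\ker M^*$. By \eqref{inverse}, $M$ is onto. So the range condition always holds, while the kernel condition says that every $T_k$ has dense range.

The proof in \cite{AnToan} also applies a theorem stated for sets with nonempty interior to $C\times\widetilde X\times\Omega$. As written, it therefore uses an interior point of $C$. The proof above covers every convex $C$, including a prescribed initial state.
\end{remark}

\begin{remark}
Some form of the Hahn--Banach theorem is already contained in \cite[Theorem~3]{AnToan}. Take $N=1$, $X_1=U_0=W_0=\Omega_0=\{0\}$, $C=\{\bar x_0\}$, $h_0=\|x_0\|$ and $h_1=0$. Then \eqref{estimate} provides a subgradient of the norm at $\bar x_0$, that is, a functional of norm at most one with value $\|\bar x_0\|$ at $\bar x_0$.
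\end{remark}

\section{Applications}

We first apply Theorem~\ref{main} to Example~2 of \cite{AnToan}, where the bound $\partial V(\bar w)\subset[-2,2]^2$ is derived.

\begin{example}
Let $N=2$, let all the spaces be $\R$, and take $C=(-\infty,1]$ and $\Omega_0=\Omega_1=\R$. The dynamics and the costs are
\begin{gather*}
x_1=-x_0-w_0,\qquad x_2=x_1-u_1+w_1,\\
h_0=(x_0+u_0)^2+\tfrac12w_0^2,\qquad h_1=|x_1-1|+|w_1|,\qquad h_2=|x_2|.
\end{gather*}
At $\bar w=(0,0)$, the feasible pair $\bar x=(-1,1,0)$, $\bar u=(1,1)$ has cost zero and is therefore optimal. Both normal cones in \eqref{mult} are trivial, so \eqref{exact} reads
\begin{gather*}
\tilde x_2^*\in[-1,1],\qquad (\tilde x_1^*,\,0,\,w_0^*+\tilde x_1^*)=(0,0,0),\\
(\tilde x_1^*-\tilde x_2^*,\ \tilde x_2^*,\ w_1^*-\tilde x_2^*)\in[-1,1]\times\{0\}\times[-1,1].
\end{gather*}
Hence $\tilde x_1^*=\tilde x_2^*=0$ and $\partial V(\bar w)=\{0\}\times[-1,1]$. This agrees with the formula $V(w)=\frac12w_0^2+|w_1|$, valid for $w_0\ge-2$.
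\end{example}

The second example shows that \eqref{estimate}, unlike \eqref{exact}, need not characterize $\partial V(\bar w)$.

\begin{example}
Let $N=1$, let all the spaces be $\R$, and take
\[
C=\{0\},\qquad\Omega_0=\R,\qquad x_1=x_0+u_0+w_0,\qquad h_0=|u_0-w_0|,\qquad h_1=0.
\]
Then $V\equiv0$, and $\bar z=0$ is optimal at $\bar w=0$. Together with \eqref{mult}, either system forces $x_0^*=\tilde x_1^*=u_0^*=0$. System \eqref{estimate} then holds for every $w_0^*\in[-1,1]$. On the other hand, $\partial h_0(0,0,0)=\{(0,s,-s)\mid |s|\le1\}$, so \eqref{exact} holds only for $w_0^*=0$.
\end{example}

\begin{thebibliography}{99}

\bibitem{AHX} An, D.T.V., Huong, V.T., Xu, H.-K.: Differential stability of discrete optimal control problems with possibly nondifferentiable costs. Appl. Math. Optim. \textbf{86} (2022)

\bibitem{AnToan} An, D.T.V., Toan, N.T.: Differential stability of convex discrete optimal control problems. Acta Math. Vietnam. \textbf{43}, 201--217 (2018). Statements are numbered as in arXiv:1707.03113

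\bibitem{AnYao} An, D.T.V., Yao, J.-C.: Further results on differential stability of convex optimization problems. J. Optim. Theory Appl. \textbf{170}, 28--42 (2016)

\bibitem{AYY} An, D.T.V., Yao, J.-C., Yen, N.D.: Differential stability of a class of convex optimal control problems. arXiv:1707.03955 (2017)

\bibitem{AnYen} An, D.T.V., Yen, N.D.: Differential stability of convex optimization problems under inclusion constraints. Appl. Anal. \textbf{94}, 108--128 (2015)

\bibitem{Brezis} Brezis, H.: Functional Analysis, Sobolev Spaces and Partial Differential Equations. Springer, New York (2011)

\bibitem{ChieuYao} Chieu, N.H., Yao, J.-C.: Subgradients of the optimal value function in a parametric discrete optimal control problem. J. Ind. Manag. Optim. \textbf{6}, 401--410 (2010)

\bibitem{DHS} Deride, J., Hermosilla, C., Solla, M.: Subgradient evolution of value functions of discrete-time convex Bolza problems. J. Convex Anal. \textbf{33}, 207--225 (2026). Preprint version: arXiv:2402.00289

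\bibitem{Luenberger} Luenberger, D.G.: Optimization by Vector Space Methods. Wiley, New York (1969)

\bibitem{MNRT} Mordukhovich, B.S., Nam, N.M., Rector, R.B., Tran, T.: Variational geometric approach to generalized differential and Fenchel conjugate calculi in convex analysis. arXiv:1606.08749 (2016)

\bibitem{MNY} Mordukhovich, B.S., Nam, N.M., Yen, N.D.: Subgradients of marginal functions in parametric mathematical programming. Math. Program. Ser. B \textbf{116}, 369--396 (2009)

\bibitem{Rockafellar} Rockafellar, R.T.: Conjugate Duality and Optimization. SIAM, Philadelphia (1974)

\bibitem{RW} Rockafellar, R.T., Wets, R.J.-B.: Deterministic and stochastic optimization problems of Bolza type in discrete time. Stochastics \textbf{10}, 273--312 (1983)

\bibitem{Shvartsman} Shvartsman, I.: Necessary optimality conditions in discrete nonsmooth optimal control. J. Optim. Theory Appl. \textbf{153} (2012). doi:10.1007/s10957-011-9978-0

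\bibitem{ToanYao} Toan, N.T., Yao, J.-C.: Mordukhovich subgradients of the value function to a parametric discrete optimal control problem. J. Glob. Optim. \textbf{58}, 595--612 (2014)

\end{thebibliography}

\end{document}
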